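\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\surplus}{\mathrm{surplus}}

\title{Greedy Payments and the Cores of Bipartite Matching and Flow Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vazirani showed that the core of the assignment game contains an imputation which pays exactly the players covered by every maximum weight matching, and overpays exactly the edges lying in none. Moreover, no core imputation pays any other player or overpays any other edge. We give a half-page proof from the definitions, with two ingredients:
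\begin{enumerate}
\item One greedy pass, in which each player's payment is raised once.
\item One exchange along an alternating path.
\end{enumerate}
The proof uses no linear programming and no min-max theorem. The theorems of Egerv\'ary and of Shapley and Shubik, on which the earlier proofs rest, come out as corollaries.

The same pass yields core imputations with the analogous properties for the bipartite $b$-matching, max-flow and Hoffman-Kruskal games. In the last game, the surplus of every coalition is measured with the grand coalition's dual, as in Vazirani's proof. We show that the core statement fails if each coalition uses its own dual.
\end{abstract}

\section{Introduction}

The core of the assignment game consists of the ways of sharing the weight of an optimal bipartite matching so that no group of players gains by leaving. Vazirani \cite{Vaz} asked three questions about it: which players can be paid, which pairs can be paid more than they would earn together, and what happens when there are several optimal matchings. His Theorems 6, 7 and 8 answer all three. We regard them together as the main theorem of \cite{Vaz}, and prove them in full as Theorem~\ref{thm.main} and Corollary~\ref{cor.questions}, for arbitrary nonnegative real weights and with ties allowed.

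The other principal results of \cite{Vaz} derive core imputations from optimal duals in the Hoffman-Kruskal game, its special cases, and the max-flow game. We prove these by the same method. The Hoffman-Kruskal statement first needs a correction to a definition; see Section~\ref{sec.which}.

\subsection{What the Known Proofs Rest On}

The proof in \cite{Vaz} is short once its tools are granted. These are total unimodularity, integrality of the bipartite matching polytope, LP-duality, the Shapley-Shubik Theorem and strict complementarity. They supply one imputation for each relevant player or edge, and these imputations are then averaged.

The most elementary earlier proof that we know is due to B\'erczi, B\'erczi-Kov\'acs and Sz\"ogi \cite[Lemma 6]{BBS}, who state the result for weighted covers. They perturb the weights edge by edge and then vertex by vertex, check that the optimal matchings survive each step, and apply Egerv\'ary's min-max theorem to the perturbed weights. The payments themselves thus come from Egerv\'ary's theorem, which needs a proof of its own.

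The proof below constructs the payments directly and quotes no theorem. It has no induction and no auxiliary graph, and no payment is ever lowered.

\subsection{The Plan, in the Tennis-Club Setting}

As in \cite{Vaz}, think of the players as members of a tennis club, and of a matching as a line-up of mixed doubles teams. The best line-up earns $W$. Suppose that each player $q$ also has an outside offer $p_q$, collected only if $q$ sits out. Raise the offers one at a time, each as far as possible subject to one rule: no line-up may bring in more than $W$, outside income included.

Afterwards, each player sits out in some line-up that brings in exactly $W$. An alternating path shows that any woman and any man sit out \emph{together} in such a line-up. Fielding them as an extra team cannot increase the income, so their two offers add up to at least what that team earns. The offers total at most $W$, since everybody may sit out. They therefore form a core imputation. As offers only rise, we get the strict inequalities of the theorem by giving a small head start to the right players and teams.

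{\bf Organization of the paper:} Section~\ref{sec.related} credits the ideas used, and Section~\ref{sec.prelim} fixes notation. Section~\ref{sec.main} proves the main theorem. Sections~\ref{sec.HK} and~\ref{sec.flow}, which that proof does not need, treat the other games.

\section{Related Works}
\label{sec.related}

Egerv\'ary \cite{Eg} proved that the maximum weight of a bipartite matching is the minimum total of a cover. Shapley and Shubik \cite{SS} identified the minimum covers with the core. Given these results, Theorem~\ref{thm.main} follows from the lemma of B\'erczi et al.\ \cite{BBS} mentioned above, which predates \cite{Vaz}. Our head start is a one-step form of their perturbation. Earlier, Cohen-Addad et al.\ \cite{CEFF} obtained prices with similar strictness properties by deleting the zero cycles of an exchange graph, perturbing its lengths and computing shortest paths.

Demange \cite{Dem} and Leonard \cite{Leo} showed that a player's largest core payment is his or her marginal contribution, which also answers the first question. N\'u\~nez and Solymosi \cite{NS} showed that the extreme points of the core are the lexicographic maxima of the payoff vectors giving no coalition more than its marginal contribution. Without the head start, our greedy pass is a lexicographic maximization of this kind, so the procedure itself is not new.

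The exchange step is the one in de Caen's proof \cite{dC} of K\H{o}nig's theorem for unweighted graphs; see Seb\H{o} \cite[Section 1.3]{Seb} for a recent account of that argument. What we call the score is the usual Lagrangian. Restricting a dual solution to a coalition, as in Sections~\ref{sec.HK} and~\ref{sec.flow}, is the argument of Owen \cite{Owen} and of \cite{Vaz}.

Our contribution is to observe that the exchange step alone proves the greedy pass correct, for real weights and with the head start. Existence and strictness then come from a single argument.

\section{Definitions and Preliminary Facts}
\label{sec.prelim}

Let $G=(U,V,E)$ be a finite bipartite graph with weights $w:E\to\R_+$. The elements of $N=U\cup V$ are \emph{players}, and the edges are \emph{teams}. We write a team as $e=(i,j)$ with $i\in U$ and $j\in V$. For a function $p$ and a set $S$, let $p(S)=\sum_{q\in S}p_q$. A player is \emph{free} in a matching $M$ if $M$ does not cover it, and $F(M)$ is the set of free players.

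\begin{definition}
The \emph{worth} $W(S)$ of $S\subseteq N$ is the maximum weight of a matching in $G[S]$. Put $W=W(N)$, and call a matching \emph{optimal} if its weight is $W$. A \emph{core imputation} is a function $p:N\to\R_+$ with $p(N)=W$ and $p(S)\ge W(S)$ for all $S\subseteq N$.
\end{definition}

\begin{definition}
A player or team is \emph{essential} if it is matched in all optimal matchings, \emph{subpar} if it is matched in none, and \emph{viable} otherwise. We say that $p$ \emph{pays} player $q$ if $p_q>0$, and \emph{overpays} team $e=(i,j)$ if $p_i+p_j>w_e$.
\end{definition}

A \emph{cover} is a function $p:N\to\R_+$ with $p_i+p_j\ge w_e$ for every team $e=(i,j)$.

\begin{fact}
\label{fact.cover}
Every cover satisfies $p(S)\ge W(S)$ for all $S$. The core imputations are exactly the covers with $p(N)\le W$.
\end{fact}

\begin{proof}
Sum the cover inequalities over a maximum weight matching of $G[S]$. This gives the first claim, and shows that a cover with $p(N)\le W$ is in the core. Conversely, the coalitions $\{i,j\}$ show that a core imputation is a cover.
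\end{proof}

\section{Greedy Payments Applied to the Assignment Game}
\label{sec.main}

\begin{theorem}
\label{thm.main}
In every assignment game:
\begin{enumerate}
\item Each core imputation pays only essential players and overpays only subpar teams.
\item Some core imputation pays all essential players and overpays all subpar teams.
\end{enumerate}
\end{theorem}

\begin{proof}
{\bf 1).} If $p$ is in the core and $M$ is optimal, then
\[ 0 = p(N)-w(M) = p(F(M))+\sum_{e=(i,j)\in M}(p_i+p_j-w_e). \]
All terms are nonnegative. So no free player of $M$ is paid, and no team of $M$ is overpaid.

{\bf 2).} \emph{The head start.} Let $w'_e=w_e+\eps$ for subpar teams and $w'_e=w_e$ for the others. Begin with $p_q=\eps$ for essential players and $p_q=0$ for the others. Define the \emph{score} of a matching by
\[ \sigma(M)=w'(M)+p(F(M)). \]
An optimal matching scores exactly $W$, since it uses no subpar team and leaves no essential player free. The finitely many other matchings have $w(M)<W$. So we can fix $\eps>0$ such that
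\begin{equation}
\label{eq.cap}
\sigma(M)\le W\quad\text{for every matching }M.
\end{equation}
Call $M$ \emph{tight} if $\sigma(M)=W$.

\emph{The greedy pass.} Visit the players in any order, and raise each $p_q$ as far as (\ref{eq.cap}) allows. The empty matching bounds the raise. When it stops, some matching in which $q$ is free is tight. That matching stays tight, because scores never fall. Thus, at the end, every player is free in some tight matching.

\emph{The exchange.} Let $e=(i,j)$ be a team. Take tight matchings $M$ and $M'$ with $i$ free in $M$ and $j$ free in $M'$. The component $P$ of $i$ in the graph $(N,M\cup M')$ is a path starting at $i$, possibly with no edges, whose edges lie alternately in $M',M,M',\dots$. It enters $V$ only along edges of $M'$, so it avoids $j$.

Swap the edges of $M$ and $M'$ on $P$. Between them, the two new matchings use each team, and leave each player free, as often as the old ones did. Their scores therefore add up to $2W$, and by (\ref{eq.cap}) both are tight. Let $K$ be the one that agrees with $M$ on $P$ and with $M'$ elsewhere. Both $i$ and $j$ are free in $K$, so
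\[ W\ \ge\ \sigma(K\cup\{e\})\ =\ W+w'_e-p_i-p_j . \]

Hence $p_i+p_j\ge w'_e$ for every team. Also $p(N)=\sigma(\emptyset)\le W$, so $p$ is in the core by Fact~\ref{fact.cover}. It pays each essential player at least $\eps$, and overpays each subpar team by at least $\eps$.
\end{proof}

The imputation just constructed is the one required by Theorem 8 of \cite{Vaz}. Theorems 6 and 7 of that paper, and its answer on degeneracy, can be read off.

\begin{corollary}
\label{cor.questions}
In every assignment game:
\begin{enumerate}
\item A player is paid by some core imputation if and only if the player is essential.
\item A team receives exactly its weight in every core imputation if and only if it is viable or essential.
\item In particular, viable players always receive zero, and viable teams always receive exactly their weight.
\end{enumerate}
\end{corollary}

We did not assume that the core is non-empty. Every cover has total at least $W$, and we found one of total $W$. So Fact~\ref{fact.cover} also gives the classical theorems.

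\begin{corollary}[Egerv\'ary \cite{Eg}; Shapley and Shubik \cite{SS}]
The minimum total of a cover is $W$, and the covers attaining it are exactly the core imputations.
\end{corollary}

\section{The Core of the Hoffman-Kruskal Game}
\label{sec.HK}

We are now also given bounds $b:N\to\Z_+$ and $c,d:E\to\Z_+$. For $x\in\Z^E$, let $x(q)$ be the sum of $x_e$ over the teams containing $q$. An \emph{HK matching} is an integer vector $x$ with $c\le x\le d$ and $x(q)\le b_q$ for all $q$. It \emph{saturates} $q$ if $x(q)=b_q$. The game is defined when an HK matching exists, that is, when $c$ is one; we assume this throughout.

Worth and optimality now refer to HK matchings. A player is \emph{essential} if every optimal $x$ saturates it. Let $L$ be the set of teams with $x_e=c_e$ for every optimal $x$, and $H$ the set with $x_e=d_e$ for every optimal $x$.

A \emph{dual} is a triple $p\in\R_+^N$, $y,z\in\R_+^E$ with $p_i+p_j+z_e-y_e\ge w_e$ for all $e=(i,j)$. It is \emph{optimal} if it minimizes
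\[ D=\sum_q b_qp_q+\sum_e(d_ez_e-c_ey_e). \]
For any dual and any HK matching $x$, expanding the right side verifies that
\begin{equation}
\label{eq.gap}
\begin{split}
D-w\cdot x={}&\sum_q p_q\,(b_q-x(q))+\sum_e z_e(d_e-x_e)+\sum_e y_e(x_e-c_e)\\
&+\sum_{e=(i,j)}x_e\,(p_i+p_j+z_e-y_e-w_e),
\end{split}
\end{equation}
and every term on the right is nonnegative.

\begin{definition}
\label{def.surplus}
Fix an optimal dual $(p,y,z)$ of the whole game. For $S\subseteq N$, let $E_S$ be the edge set of $G[S]$, and put
\[ \surplus(S)=W(S)+\sum_{e\in E_S}(c_ey_e-d_ez_e). \]
Payments $\alpha:N\to\R_+$ are in the \emph{core}, relative to this dual, if $\alpha(S)\ge\surplus(S)$ for all $S$, with equality for $S=N$.
\end{definition}

Section~\ref{sec.which} compares this with the definition in \cite{Vaz}. The alternating path is replaced by the following standard exchange.

\begin{lemma}
\label{lem.exchange}
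Let $x,x'$ be HK matchings with $x'(q)<x(q)$. There is a vector $g$ such that $x+g$ and $x'-g$ are HK matchings, $g(q)=-1$, $g_e\le0$ for each team $e$ containing $q$, and $g(k)\le0$ for each player $k$ on the side opposite to $q$.
\end{lemma}

\begin{proof}
By symmetry, let $q\in U$. Replace each team $e$ by $|x_e-x'_e|$ arcs, directed from $U$ to $V$ if $x_e>x'_e$ and from $V$ to $U$ otherwise. Then $q$ has more outgoing than incoming arcs. No arc leaves the set of players reachable from $q$, so some player $t$ in this set has more incoming than outgoing arcs. This means that $x(t)<x'(t)$ if $t\in U$, and $x(t)>x'(t)$ if $t\in V$.

Take a simple directed path from $q$ to $t$. Let $g$ be $-1$ on its steps into $V$, $+1$ on its steps into $U$, and $0$ elsewhere. Then $g(q)=-1$; $g(t)$ is $+1$ if $t\in U$ and $-1$ if $t\in V$; and $g(k)=0$ for all other players. In both $x+g$ and $x'-g$, every entry and every degree lies between its values in $x$ and $x'$, so both are HK matchings. The only team of the path containing $q$ is the first, where $g$ is $-1$.
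\end{proof}

\begin{theorem}
\label{thm.HK}
If an HK matching exists, then the minimum of $D$ is $W$, and:
\begin{enumerate}
\item For every optimal dual, the payments $\alpha_q=b_qp_q$ are in the core, in the sense of Definition~\ref{def.surplus}.
\item Every optimal dual satisfies, for all players $q$ and teams $e=(i,j)$,
\[ p_q>0\Rightarrow q\text{ is essential},\qquad p_i+p_j>w_e\Rightarrow e\in L,\qquad p_i+p_j<w_e\Rightarrow e\in H. \]
\item Some optimal dual satisfies the three converses, for all players and all teams with $c_e<d_e$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{The head start.} Begin with $p_q=\eps$ for essential players and $p_q=0$ for the others, and let
\[ \sigma(x)=w\cdot x+\eps\sum_{e\in L}(x_e-c_e)+\eps\sum_{e\in H}(d_e-x_e)+\sum_q p_q\,(b_q-x(q)). \]
Optimal HK matchings score $W$. So we can fix $\eps>0$ such that all HK matchings score at most $W$. Call those scoring $W$ tight. The score is affine in $x$, and the coefficient of $x_e$ is
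\[ r_e=w_e-p_i-p_j+\eps\,\mathbf 1_{e\in L}-\eps\,\mathbf 1_{e\in H}. \]

\emph{The greedy pass.} Visit each player $q$. If $c(q)<b_q$, raise $p_q$ as far as possible while all scores stay at most $W$. The HK matching $c$ bounds the raise, and from then on some tight $x^q$ leaves $q$ unsaturated. If $c(q)=b_q$, then every HK matching saturates $q$, and no score depends on $p_q$. In this case set $p_q=w(E)+\eps$, so that $r_e\le0$ for all teams containing $q$. Scores never fall, so every optimal $x$ remains tight, and hence $p_q(b_q-x(q))=0$ for all $q$.

\emph{The exchange.} We claim that every tight $x$ satisfies
\[ x_e>c_e\Rightarrow r_e\ge0\qquad\text{and}\qquad x_e<d_e\Rightarrow r_e\le0. \]
For the first, lower $x_e$ by one. For the second, let $e=(i,j)$; we may assume that $c(i)<b_i$ and $c(j)<b_j$. If $x$ saturates $i$, apply Lemma~\ref{lem.exchange} to $x$ and $x^i$ at $i$, and replace $x$ by $x+g$. It is still tight, since the two new scores add up to $2W$. Then do the same for $j$. By the lemma, this leaves $i$ unsaturated, and neither step increases $x_e$. Now $x_e$ can be raised by one, so $r_e\le0$.

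A team with $c_e<d_e$ cannot lie in both $L$ and $H$. For such a team the claim, applied to the optimal HK matchings, shows that $p_i+p_j-w_e$ is at least $\eps$ if $e\in L$, at most $-\eps$ if $e\in H$, and zero otherwise. For every team, put
\[ y_e=\max\{p_i+p_j-w_e,0\},\qquad z_e=\max\{w_e-p_i-p_j,0\}. \]
Then $(p,y,z)$ is a dual, and for optimal $x$ every term of (\ref{eq.gap}) vanishes. So $D=W$, which is the minimum by (\ref{eq.gap}). This proves part 3.

Now take any optimal dual. All terms of (\ref{eq.gap}) vanish for every optimal $x$. So $p_q>0$ forces $x(q)=b_q$. If $p_i+p_j<w_e$, then $z_e>0$ and $x_e=d_e$. If $p_i+p_j>w_e$, then either $y_e>0$ and $x_e=c_e$, or the dual constraint of $e$ is strict and $x_e=0=c_e$. This proves part 2.

Finally, apply (\ref{eq.gap}) in $G[S]$ to the restricted dual and a maximum weight HK matching of $G[S]$. It gives $\alpha(S)\ge\surplus(S)$, with equality for $S=N$ because $D=W$. This proves part 1.
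\end{proof}

As observed in \cite{Vaz}, optimal duals need not account for the whole core.

\begin{example}
\label{ex.partial}
Take one team $e=(i,j)$ with $w_e=1$, $c_e=0$, $d_e=2$, $b_i=2$ and $b_j=1$. By (\ref{eq.gap}), the only optimal dual has $p_j=1$ and all other entries zero. Yet paying $1$ to $i$ and nothing to $j$ is also in the core.
\end{example}

\subsection{The Bipartite $b$-Matching Game}

This game has no bounds on teams, which amounts to taking $c_e=0$ and $d_e=1+\min\{b_i,b_j\}$. The next corollary, with Example~\ref{ex.partial}, gives Theorems 9 and 11 of \cite{Vaz} and the accompanying statements on who is paid.

\begin{corollary}
In a bipartite $b$-matching game, call a cover optimal if it minimizes $\sum_q b_qp_q$.
\begin{enumerate}
\item For each optimal cover, $(b_qp_q)_{q\in N}$ is a core imputation. If $b$ is a positive constant, all core imputations have this form.
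\item Theorem~\ref{thm.main} holds with optimal covers in place of core imputations.
\end{enumerate}
\end{corollary}

\begin{proof}
No team reaches its upper bound, so by (\ref{eq.gap}) optimal duals have $z=0$. Hence surplus equals worth, and the vectors $p$ of optimal duals are exactly the optimal covers. Also, $L$ is the set of subpar teams. Theorem~\ref{thm.HK} now gives everything except the claim about constant $b$. If $b\equiv k>0$ and $\alpha$ is in the core, then $\alpha_i+\alpha_j\ge kw_e$ for each team. So $p=\alpha/k$ is a cover with $\sum_q b_qp_q=W$, and is optimal.
\end{proof}

\subsection{Which Dual Should Measure the Surplus?}
\label{sec.which}

Part 1 of Theorem~\ref{thm.HK} is precisely what the proof of Theorem 12 in \cite{Vaz} establishes. The definition printed before that theorem is different: it computes $\surplus(S)$ from an optimal dual of $G[S]$. Under that definition the theorem is false, whichever dual of $G[S]$ is chosen.

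\begin{example}
Take the path $v_1,u_1,v_2,u_2$ with $b$-values $2,2,1,1$, and let $w_e=1$, $c_e=0$ and $d_e=2$ for all three teams. Then $W=3$. Setting $z_{u_1v_1}=p_{v_2}=1$ and all other entries to zero gives an optimal dual. It pays the coalition $S=\{v_1,u_1,v_2\}$ a total of $1$.

In $G[S]$, using each of the two teams once is optimal and has weight $2$. Neither team is at a bound, so by (\ref{eq.gap}) every optimal dual of $G[S]$ has $y=z=0$. Measured with its own dual, $S$ therefore has surplus $2>1$.
\end{example}

\section{The Core of the Max-Flow Game}
\label{sec.flow}

In the game of Kalai and Zemel \cite{KZ}, the players are the edges of a digraph with a source $s$, a sink $t\ne s$ and real capacities $c_e>0$. Write $|f|$ for the net amount that a flow $f$ sends out of $s$. The worth of a set of edges is the largest value of a flow using only those edges, and $W$ is the worth of all edges. An edge is \emph{essential} if every maximum flow saturates it.

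A \emph{dual} is a pair $\delta,\pi\ge0$ with $\pi_s-\pi_t\ge1$ and $\delta_e\ge\pi_i-\pi_j$ for each edge $e=(i,j)$. It is \emph{optimal} if it minimizes $c\cdot\delta$. For any dual and any flow with $|f|\ge0$, conservation gives
\begin{equation}
\label{eq.flow}
|f|\ \le\ |f|(\pi_s-\pi_t)\ =\sum_{e=(i,j)}f_e(\pi_i-\pi_j)\ \le\ f\cdot\delta\ \le\ c\cdot\delta .
\end{equation}
Since flows may be fractional, averaging takes the place of the exchange.

\begin{theorem}
In the max-flow game, the minimum of $c\cdot\delta$ is $W$. For every optimal dual, the payments $c_e\delta_e$ form a core imputation that pays only essential edges. For some optimal dual, all essential edges are paid.
\end{theorem}

\begin{proof}
Begin with $\delta_e=\eps$ on essential edges and $\delta_e=0$ elsewhere, and let $\sigma(f)=|f|+\sum_e\delta_e(c_e-f_e)$. This is affine in $f$, so the condition $\sigma\le W$ need only be checked at the finitely many vertices of the polytope of flows. Maximum flows score $W$, so the condition holds for some $\eps>0$. Raise each $\delta_e$ in turn as far as it allows; the zero flow bounds the raise.

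Each edge is now unsaturated in some flow of score $W$. The average of these flows has score $W$ and saturates no edge. A little more flow can therefore be sent along any $s$--$t$ path $P$, and this shows that $\delta(P)\ge1$. Let $\pi_i$ be the smaller of $1$ and the $\delta$-distance from $i$ to $t$. Then $(\delta,\pi)$ is a dual with $c\cdot\delta=\sigma(0)\le W$. By (\ref{eq.flow}) it is optimal, with value $W$, and it pays all essential edges.

Now take any optimal dual. For a maximum flow, (\ref{eq.flow}) holds with equality, so every paid edge is saturated. For a maximum flow using only the edges of $S$, it gives $|f|\le\sum_{e\in S}c_e\delta_e$, which is the core condition.
\end{proof}

Again there can be other core imputations. On a path with two edges, of capacities $2$ and $1$, the whole worth may go to the first edge, which is not essential. This completes the proof of Theorem 16 and Lemma 3 of \cite{Vaz}.

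\section{Discussion}

The proof of Theorem~\ref{thm.main} uses bipartiteness once, to show that $P$ avoids $j$. Part 1 therefore holds in all graphs, which is Theorem 15 of \cite{Vaz} on concurrent games. Part 2 can fail there, as examples in that paper show; in our proof the obstruction is a path $P$ that closes an odd cycle with $(i,j)$.

We have not revisited the extreme imputations, the integral flow game or the linear programs for fair imputations in \cite{Vaz}. The output of the greedy pass depends on the order of the players. It would be interesting to know whether raising several payments at once leads to an equally short treatment of the fair imputations.

\end{document}
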